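\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asm}{Assumption}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rate}{\operatorname{rate}}

\begin{document}
\title{The Air-Time Cost of a Long Deadline in Cache-enabled Heterogeneous Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous wireless network (HetNet), the pico base stations (BSs) share the subframes that the macro BS leaves blank. Cui, Lai, Hanly and Whiting showed that most-popular caching with fixed association thresholds minimizes the air time $\tau^*$ needed for the average demand. We determine how closely $\tau^*$ can be approached when each Poisson request has a deadline $D$ and late requests are penalized. We keep their model, in which caches are fixed and requests are served separately. We assume $\tau^*<1$ and a nondegenerate optimum, and let $D\to\infty$ in a fixed network. Suppose that at least two pico cells are fully loaded, and that all but at most one of these can trade marginal users with the macro BS. Then the minimum over all causal policies is $\tau^*+(\Lambda+o(1))/(f^*D)^2$, where $f^*$ is the optimal pico time and $\Lambda$ is given by a variational formula. For $L$ identical cells, $\Lambda$ is an explicit multiple of the first Dirichlet eigenvalue of a polytope, which is a regular hexagon when $L=3$. In the same networks, every fixed association loses at least order $1/D$, and knowledge of all future requests still leaves a loss of order $1/D^2$. In the other nondegenerate networks the loss is either $\Theta(1/D)$ or at most $e^{-c\sqrt D}$.
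\end{abstract}

\section{Introduction}

Pico cells add capacity to a cellular network because many of them can use the same air time. The macro base station (BS) falls silent during almost blank subframes (ABS), and all pico BSs then transmit together. A cache at a pico BS saves further air time, since a stored file need not cross the wireless backhaul. The gain from reuse is realized, however, only if the pico cells have data ready at the same moments. Under random traffic, this means that requests must wait.

The joint design of blank subframes and user association is well understood when waiting is free. Ye et al.\ \cite{Ye} treat it as a utility maximization. Hanly, Liu and Whiting \cite{HLW} characterize the capacity of a heterogeneous network (HetNet) by a continuous linear program. Cui, Lai, Hanly and Whiting \cite{CLHW} add caches and wireless backhaul. They show that the air time for the average demand is minimized by storing the most popular files and applying one fixed association threshold in each cell. We denote this minimum by $\tau^*$. These results do not say how much air time is needed when waiting is limited.

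For other systems, the tradeoff between cost and delay has a long history. An excess cost of order $1/D^2$ at buffer size or delay $D$ appears in the work of Tse \cite{Tse} and of Berry and Gallager \cite{BG}. Neely \cite{Neely} extends the law, up to a logarithm, to several users. Sharp constants are known in diffusion models. Lifshits and Setterqvist \cite{LS} find the least energy with which a Markov control keeps a Brownian motion in an interval. The link between such confinement problems, nonlinear elliptic equations and principal eigenvalues goes back to Holland \cite{Holland} and to Lasry and Lions \cite{LL}. The exponent $2$ and this link are therefore borrowed ideas. So are the minimax argument \cite{DV} and the occupation measure method \cite{Kushner} used below. None of these results covers a Poisson HetNet, where a policy can postpone the association of a request, split it between BSs and reorder its queues.

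In this paper, we give every request in the model of \cite{CLHW} a deadline $D$, and we let $D$ grow. For a fixed network with $\tau^*<1$ and a nondegenerate optimum (Assumption~\ref{asm}), we show that the least excess over $\tau^*$ falls into one of three regimes. In the main regime it is asymptotic to $\Lambda/(f^*D)^2$, with an exact constant $\Lambda$, for any number of cells, which need not be alike. The lower bound holds for all causal policies. It is matched by moving the thresholds of \cite{CLHW} slightly in response to the backlogs. Once two cells are fully loaded, the associations optimized in \cite{CLHW}, which depend only on location and file, lose order $1/D$ even under the best scheduler. We are not aware of an earlier determination of either the order or the constant for this problem.

\section{System Model}

We use the network of \cite{CLHW}. A macro cell contains disjoint pico cells $\mathcal K_1,\dots,\mathcal K_L$ and a remaining area $\mathcal K_0$. Requests form a Poisson process of rate $\lambda_S$ with spatial intensity $\lambda(d\xi)$. Each independently asks for file $n$ with probability $p_n$, where $p_1\ge\dots\ge p_N$ and files have equal size. Pico BS $l$ stores $C_l$ files, chosen in advance. Its hit probability is thus at most $S_{C_l}=\sum_{n\le C_l}p_n$.

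The bandwidth is $W$. The spectral efficiencies are $R_0(\xi)$ from the macro BS to location $\xi$, $R_l(\xi)$ from pico BS $l$ to $\xi\in\mathcal K_l$, and $B_l>R_0(\xi)$ on the backhaul. All are bounded away from $0$ and $\infty$. At each moment the network is off, in macro mode, or in pico mode. In macro mode, the macro BS transmits to one user or one pico BS. In pico mode, each pico BS may transmit to one of its users. Preemption is free. As in \cite{CLHW}, requests are served separately: there is no multicast, and data fetched for a request is buffered at the pico BS and used for that request only.

Let request $i$ arrive at time $t_i$ at $\xi\in\mathcal K_l$, $l=l_i\ge1$. Put $s=1$ if its file is cached and $s=0$ otherwise, and define
\begin{align*}
a_i&=\frac1{WR_l(\xi)},\qquad b_i=\frac1{WR_0(\xi)},\\
\rho_i&=\frac{R_l(\xi)}{R_0(\xi)}-\frac{(1-s)R_l(\xi)}{B_l}>0 .
\end{align*}
Suppose the pico BS delivers a fraction $x_i$ of the file and the macro BS delivers the rest. This takes pico time $a_ix_i$ and macro time $b_i-\rho_ia_ix_i$, backhaul included. We call $\rho_i$ the index of the request. For requests in $\mathcal K_0$ we set $a_i=x_i=0$, so all terms containing $a_i$ vanish. Let $a_{\max}$ and $b_{\max}$ be the suprema of $a_i$ and $b_i$.

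\section{Problem Formulation}

A request not completed by time $t_i+D$ is dropped, at a fixed penalty $\beta>b_{\max}$. For such a request, $x_i$ is the fraction that the pico BS has delivered. The network starts empty. For a nondecreasing process $U$, write $\rate U=\limsup_{T\to\infty}\Ex U(T)/T$. Sums over requests inside $\rate$ run over $t_i\le T$.

\begin{Prob}[Air Time under a Deadline]
The cost of a policy is
\[
J=\rate\big(\text{time not off}+\beta\cdot\text{number of drops}\big).
\]
Find $\tau_D$, the infimum of $J$ over all cache placements and all causal, possibly randomized, policies.
\end{Prob}

We compare $\tau_D$ with two other values. A causal policy is \emph{static} if $x_i$ is read from a table indexed by location and file, unless request $i$ is dropped. These are the associations of \cite{CLHW}. The table may depend on $D$, and the scheduling is unrestricted. A \emph{clairvoyant} policy learns all future requests once the caches have been filled. The infima of $J$ over the two classes are $\tau_D^{\rm st}$ and $\tau_D^{\rm cl}$.

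Let $\nu_l$ be the intensity of the pairs $(a_i,\rho_i)$ in cell $l$ under most-popular caching. The pico load at threshold $r$ is
\[
F_l(r)=\int a\,1\{\rho>r\}\,d\nu_l .
\]

\begin{Asm}\label{asm}
We have $\tau^*<1$. There are $f^*>0$ and $\theta_l\ge0$ with $\sum_{l=1}^L\theta_l=1$ such that each pico cell is of one of three kinds.
\begin{itemize}
\item \emph{Elastic:} $\theta_l>0$, $F_l(\theta_l)=f^*$, and $F_l$ has a derivative $-\kappa_l<0$ at $\theta_l$.
\item \emph{Saturated:} $F_l(0)=f^*$, and $\theta_l$ is positive and below the infimum of the indices in the cell. We set $\kappa_l=0$.
\item \emph{Slack:} $\theta_l=0$ and $F_l(0)<f^*$.
\end{itemize}
\end{Asm}

Assumption~\ref{asm} holds throughout. Its second part is the optimality condition for the problem of \cite{CLHW}, with $f^*=0$ and borderline cases excluded. Elastic and saturated cells are called \emph{tight}. We number them $1,\dots,d$, with saturated cells first.

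Put $x_i^*=1\{\rho_i>\theta_{l_i}\}$ and
\[
e_i=(\theta_{l_i}-\rho_i)a_i(x_i-x_i^*)=|\rho_i-\theta_{l_i}|\,a_i|x_i-x_i^*| .
\]
Then
\begin{equation}\label{eq:id}
(b_i-\rho_ia_ix_i)+\theta_{l_i}a_ix_i=b_i-a_i(\rho_i-\theta_{l_i})^++e_i .
\end{equation}
The pico time is at least the $\theta$-weighted average of the pico loads, with equality for $x^*$ and $f^*$. Hence $x^*$ and $f^*$ are optimal for the average demand, and
\begin{equation}\label{eq:tau}
\tau^*=\rate\sum_i\big(b_i-a_i(\rho_i-\theta_{l_i})^+\big).
\end{equation}

Below, $K$ and $c$ are positive constants that do not depend on $D$ and may change from line to line. In the lower bounds they do not depend on the policy either. In a tight cell, differentiability of $F_l$ at $\theta_l$ gives
\begin{equation}\label{eq:margin}
\int a\,1\{|\rho-\theta_l|\le\delta\}\,d\nu_l\le K\delta\qquad(\delta>0).
\end{equation}

\section{Optimality Properties}

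\subsection{Optimal Air Time}

We first identify where air time is lost. Then we prove matching lower and upper bounds.

In all lower bounds we may assume that $(a_i,\rho_i)$ has intensity $\nu_l$. Indeed, if a placement has hit probability below $S_{C_l}$, we use independent coin tosses to relabel enough misses as hits. This only lowers the macro time $b_i-\rho_ia_ix_i$ that the proofs charge to a request. We call the location, file and coin toss of a request its \emph{mark}.

Let $P(t)$ be the time spent in pico mode up to $t$. Let $I_l(t)$ be the part of it in which pico BS $l$ delivers nothing.

\begin{Lem}\label{lem:account}
Every policy, causal or clairvoyant, satisfies
\begin{align*}
J-\tau^*\ge\rate\Big(&\sum_l\theta_lI_l+\sum_ie_i\\
&+(\beta-b_{\max})\sum_i1\{i\text{ dropped}\}\Big).
\end{align*}
\end{Lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

To avoid idle pico time, a policy must keep every tight cell backlogged. The deadline limits each backlog to about $f^*D$. A pico slot lowers all backlogs equally, so only their differences matter. This suggests the state space
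\[
Z=\{z\in E:\max_lz_l-\min_lz_l\le1\},
\]
where $E=\{z\in\mathbb R^d:\sum_lz_l=0\}$. We identify a point of $\mathbb R^d$ with its orthogonal projection on $E$. Then $Z$ is the image of the cube $[0,1]^d$. A function on $E$ becomes a function on $\mathbb R^d$ that is constant along $\one=(1,\dots,1)$, so its partial derivatives satisfy $\sum_l\partial_l=0$.

For tight cells let $\sigma_l^2=\int a^21\{\rho>\theta_l\}\,d\nu_l>0$. Define
\begin{gather}
\mathcal A\phi=\frac12\sum_{l\le d}\sigma_l^2\partial_l^2\phi,\quad
\mathcal H\phi=\mathcal A\phi-\frac12\sum_{l\le d}\kappa_l(\partial_l\phi)^2,\nonumber\\
\Lambda=\sup_{\phi\in C_c^\infty(E)}\ \min_{z\in Z}\ \mathcal H\phi(z).\label{eq:Lambda}
\end{gather}

\begin{Lem}\label{lem:lower}
If $d\ge2$, then $\liminf_{D\to\infty}(f^*D)^2(\tau_D-\tau^*)\ge\Lambda$.
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The matching policy caches the most popular files. Its parameters are a height $h<f^*D$, a polynomial
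\begin{equation}\label{eq:omega}
\omega(z)=1-\sum_{l<k\le d}(z_l-z_k)^{2q},\qquad q\in\{1,2,\dots\},
\end{equation}
and a vector field $v$ on $\Omega=\{\omega>0\}\subset Z$. The policy keeps a first-in first-out list of pico work for each tight cell. Let $w_l$ be the length of list $l$ in seconds, and let $z=w/h$. Initially each list holds $h$ seconds of dummy work. Each arrival triggers three steps.
\begin{enumerate}
\item A request in tight cell $l$ goes to the pico BS if $\rho_i>\theta_l+v_l(z)/h$. A request in a slack cell always does. All other requests go to the macro BS. The macro time needed, direct or backhaul, is booked at once.
\item If the request went to tight pico BS $l$, its work $a_i$ is appended to list $l$. If now $w_l>h$, a pico slot of length $w_l-h$ is booked and is filled from the head of every list.
\item If now $\omega(z)<h^{-1/2}$, every list is padded to length $h$ with dummy work. We call this a \emph{reset}.
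\end{enumerate}
Time is cut into frames of length $\sqrt D$, and the bookings of a frame are carried out in the next one. Slack cells use the same pico slots. The bookings of rare atypical frames, specified in Appendix C, are cancelled.

\begin{Lem}\label{lem:upper}
Policies of this form achieve the following for all large $D$, with drop rate at most $e^{-c\sqrt D}$.

(a) Let $d\ge2$, with at most one saturated cell. Then $0<\Lambda<\infty$, and for each $\epsilon>0$ one can achieve $J\le\tau^*+(\Lambda+\epsilon)/(f^*D)^2$. Here $c$ may depend on $\epsilon$.

(b) With $v=0$, the policy is static and achieves $J\le\tau^*+K/D$. If $d=1$, it achieves $J\le\tau^*+e^{-c\sqrt D}$.
\end{Lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The next lemma shows that two cells cannot both stay busy while following a fixed rule.

\begin{Lem}\label{lem:two}
Let $d\ge2$ and $D\ge1$. Let $x_i^0\in[0,1]$ be a function of the mark of request $i$, with $\rate\sum_{l_i=1}a_ix_i^0\ge f^*/2$. Every policy, causal or clairvoyant, satisfies
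\[
\rate\Big(I_1+I_2+\sum_{l_i\in\{1,2\}}a_i|x_i-x_i^0|\Big)\ge\frac cD,
\]
where $c$ does not depend on $x^0$.
\end{Lem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

These lemmas give the two main results.

\begin{Thm}\label{thm:main}
Under Assumption~\ref{asm}, the following hold as $D\to\infty$.

(i) If only one cell is tight, then $0\le\tau_D-\tau^*\le e^{-c\sqrt D}$.

(ii) If at least two cells are tight and at most one is saturated, then $0<\Lambda<\infty$ and
\[
\tau_D=\tau^*+\frac{\Lambda+o(1)}{(f^*D)^2}.
\]

(iii) If at least two cells are saturated, then $\tau_D-\tau^*=\Theta(1/D)$.
\end{Thm}

\begin{Thm}\label{thm:classes}
Under Assumption~\ref{asm}, if at least two cells are tight, then for large $D$
\[
\tau_D^{\rm st}-\tau^*=\Theta(1/D),\qquad\tau_D^{\rm cl}-\tau^*\ge c/D^2 .
\]
\end{Thm}
\begin{IEEEproof}
Both theorems are proved in Appendix D.
\end{IEEEproof}

\begin{Rem}[Room for Improvement]
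In case (ii), static association needs a deadline of order $1/\epsilon$ to come within $\epsilon$ of $\tau^*$. Moving thresholds reduce this to $(1+o(1))\sqrt{\Lambda/\epsilon}/f^*$. No causal policy improves the constant, whether by another placement, by splitting files, or by postponing association. The constant does not depend on the penalty $\beta$.
\end{Rem}

\subsection{Two Cells and the Homogeneous Scenario}

Let $\mu_d$ be the first Dirichlet eigenvalue of the Laplacian on $Z\subset E$. The polytope $Z$ is the Voronoi cell of the root lattice $A_{d-1}$. It is an interval for $d=2$, a regular hexagon of side $\sqrt{2/3}$ for $d=3$, and a rhombic dodecahedron for $d=4$.

\begin{Cor}\label{cor}
In case (ii) of Theorem~\ref{thm:main} with $d=2$,
\[
\Lambda=\frac{\pi^2(\sigma_1^2+\sigma_2^2)^2}{8(\kappa_1+\kappa_2)} .
\]
If all $L\ge2$ cells are elastic, with $\sigma_l=\sigma$ and $\kappa_l=\kappa$, then
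\[
\Lambda=\frac{\sigma^4}{2\kappa}\mu_L,\qquad\pi^2(L^{1/3}-1)^3\le\mu_L\le\pi^2L .
\]
\end{Cor}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

In the homogeneous scenario of \cite{CLHW}, the threshold is $\theta_l=1/L$. Corollary~\ref{cor} applies if the cells are elastic at this threshold. If the infimum of the indices exceeds $1/L$, all cells are saturated, and static association is already optimal in order.

\subsection{Impact of Bandwidth and Traffic}

Scale $W$ and $\lambda_S$ while keeping $\tau^*<1$. Then $F_l$, $f^*$, $\kappa_l$ and $\tau^*$ scale as $\lambda_S/W$, the $\theta_l$ do not change, and $\sigma_l^2$ scales as $\lambda_S/W^2$. Rescaling $\phi$ in \eqref{eq:Lambda} shows that $\Lambda$ scales as $\lambda_S/W^3$. In case (ii), the leading term of the relative loss $(\tau_D-\tau^*)/\tau^*$ is therefore proportional to $(\lambda_SD)^{-2}$. It is set by the number of requests per deadline, and more bandwidth does not reduce it.

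\section{Numerical Example}

Take three identical cells and $\mathcal K_0=\emptyset$. Each cell has request rate $\lambda_0$, hit probability $S$ and a constant pico time $a$ per file, with $\lambda_0a<1$. Let $R_l/R_0$ be uniform on $[1/6,1/2]$ and let $R_l/B_l=1/12$. At threshold $1/3$, a pico BS serves half of the hits and a quarter of the misses. Thus $f^*=\lambda_0a(1+S)/4$, $\sigma^2=af^*$ and $\kappa=3\lambda_0a$.

The first eigenvalue of the regular hexagon of unit side is about $7.1553$ \cite{BR}, so $\mu_3\approx10.733$. By \eqref{eq:tau} and Corollary~\ref{cor},
\[
\tau_D=\lambda_0a\left(\frac{31-3S}{32}+\frac{\mu_3/6+o(1)}{(\lambda_0D)^2}\right),
\]
where $\mu_3/6\approx1.789$. In this example a larger cache lowers $\tau^*$ and leaves the leading cost of the deadline unchanged.

\section*{Appendix A: Proof of Lemma~\ref{lem:account}}

Every request with $t_i\le T$ is completed or dropped by time $T+D$. A completed request uses macro time at least $b_i-\rho_ia_ix_i$. A dropped request costs $\beta\ge(\beta-b_{\max})+b_i-\rho_ia_ix_i$. For each $l$,
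\[
P(T+D)\ge I_l(T)+\sum_{t_i\le T,\ l_i=l}a_ix_i .
\]
Multiply by $\theta_l$, sum over $l$, and add the macro time and the penalties. The lemma follows from \eqref{eq:id} and \eqref{eq:tau}.

\section*{Appendix B: Proof of Lemma~\ref{lem:lower}}

Fix $\phi\in C_c^\infty(E)$, and in this appendix put $h=f^*D$. We show that $h^2(J-\tau^*)\ge\min_Z\mathcal H\phi-o(1)$, uniformly over causal policies. We may assume $J-\tau^*\le K/D^2$, since otherwise there is nothing to prove.

\emph{Step 1: an adapted state.}
The value $x_i$ may be undecided until $t_i+D$. We therefore work with blocks $((k-1)D,kD]$ and count deviations from $x^*$ one block late. Let $\mathcal F_k$ be the history up to time $kD$. With sums over the requests of block $k$ in cell $l\le d$, define
\begin{align*}
G_{k,l}&=\sum a_ix_i^*-h,\qquad Y_{k,l}=\sum a_i(x_i-x_i^*),\\
V_{k,l}&=I_l((k+1)D)-I_l(kD).
\end{align*}
Let $e^{(k)}$ be the sum of $e_i$ over block $k$. The vector $G_{k+1}$ is independent of $\mathcal F_k$. It has mean zero, covariance $D\operatorname{diag}(\sigma_l^2)$, and $\Ex|G_{k+1}|^3=O(D^{3/2})$. Put
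\[
w_k=\sum_{j\le k}(G_j+h\one)+\sum_{j<k}Y_j-P(kD)\one+I(kD),
\]
where $I=(I_1,\dots,I_d)$, and let $z_k=w_k/h$.

By time $kD$, the requests of blocks $j<k$ have left, so $z_k$ is $\mathcal F_k$-measurable. Moreover, $P(kD)-I_l(kD)$ lies between the sums of $a_ix_i$ in cell $l$ over blocks $j<k$ and over blocks $j\le k$. Hence $-Y_k\le w_k\le h\one+G_k$ in each coordinate. In $E$ this gives
\begin{align}
\operatorname{dist}(z_k,Z)&\le(|G_k|+|Y_k|)/h,\label{eq:near}\\
z_{k+1}-z_k&=(G_{k+1}+U_k)/h,\label{eq:step}
\end{align}
where $U_k=Y_k+V_k$.

\emph{Step 2: the control is smaller than the noise.}
Write $\langle X_k\rangle=\limsup_n\frac1n\sum_{k=2}^n\Ex X_k$. By Lemma~\ref{lem:account},
\begin{equation}\label{eq:waste}
\langle e^{(k)}+\theta\cdot V_k\rangle\le D(J-\tau^*)\le K/D .
\end{equation}
Since $0\le V_{k,l}\le D$ and $\theta_l>0$, we get $\langle|V_k|^2\rangle=O(1)$.

To bound $Y_{k,l}$, split the requests according to whether $|\rho_i-\theta_l|\le\delta$. By \eqref{eq:margin}, the total work of those that satisfy this has second moment $O(\delta^2D^2+\delta D)$. The others contribute at most $\min(e^{(k)}/\delta,a_{\max}n_k)$ in absolute value, where $n_k$ is the Poisson number of requests in the block. The square of this minimum is at most
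\[
2a_{\max}\lambda_SD\,e^{(k)}/\delta+a_{\max}^2n_k^2\,1\{n_k>2\lambda_SD\}.
\]
By \eqref{eq:waste}, its average is $O(1/\delta)+o(1)$. Taking $\delta=D^{-2/3}$ gives
\begin{equation}\label{eq:small}
\langle|Y_k|^2\rangle+\langle|U_k|^2\rangle=O(D^{2/3}).
\end{equation}

\emph{Step 3: expansion.}
Let $g_k=\nabla\phi(z_k)/h$. By \eqref{eq:step} and Taylor's theorem,
\begin{align}
\phi(z_{k+1})&-\phi(z_k)=g_k\cdot G_{k+1}+\frac{G_{k+1}^{\top}\nabla^2\phi(z_k)G_{k+1}}{2h^2}\nonumber\\
&+g_k\cdot V_k+g_{k-1}\cdot Y_k+r_k,\label{eq:taylor}
\end{align}
with
\begin{align*}
|r_k|\le{}&Kh^{-3}|G_{k+1}|^3+Kh^{-2}|U_k|(|G_{k+1}|+|U_k|)\\
&+Kh^{-2}|Y_k|(|G_k|+|U_{k-1}|).
\end{align*}
The last term pays for writing $g_{k-1}\cdot Y_k$ in place of $g_k\cdot Y_k$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, $\langle|r_k|\rangle=O(D^{-7/6})$.

Given $\mathcal F_k$, the first two terms on the right of \eqref{eq:taylor} have total mean $Dh^{-2}\mathcal A\phi(z_k)$. Since $g_k=O(1/D)$, we have $(\theta+g_k)\cdot V_k\ge0$ for large $D$.

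Next take a request of block $k$ in tight cell $l$, and write $g=g_{k-1,l}$. Whatever $x_i$ turns out to be,
\begin{align*}
e_i+ga_i(x_i-x_i^*)&=(\theta_l+g-\rho_i)a_i(x_i-x_i^*)\\
&\ge-a_i|\theta_l+g-\rho_i|\,\chi_i,
\end{align*}
where $\chi_i=|1\{\rho_i>\theta_l+g\}-x_i^*|$. The right side depends only on the mark and on $g$, which is $\mathcal F_{k-1}$-measurable. Its sum over the requests of the block in cell $l$ has conditional mean
\[
-D\int_0^g\big(F_l(\theta_l)-F_l(\theta_l+s)\big)\,ds=-\tfrac12D\kappa_lg^2+o(1/D).
\]
By \eqref{eq:step}, replacing $g_{k-1}$ by $g_k$ in the last expression changes its average by $O(D^{-3/2})$. Requests outside the tight cells have $e_i\ge0$.

Now add $e^{(k)}+\theta\cdot V_k$ to both sides of \eqref{eq:taylor} and average over $k$. The increments of the bounded function $\phi$ telescope, so
\[
\langle e^{(k)}+\theta\cdot V_k\rangle\ge Dh^{-2}\langle\mathcal H\phi(z_k)\rangle-o(1/D).
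\]
Since $\mathcal H\phi$ is Lipschitz, \eqref{eq:near} gives $\langle\mathcal H\phi(z_k)\rangle\ge\min_Z\mathcal H\phi-O(D^{-1/2})$. Combine this with \eqref{eq:waste}, and take the supremum over $\phi$.

\section*{Appendix C: Proof of Lemma~\ref{lem:upper}}

Steps 1--3 concern part (a). Steps 4 and 5 cover both parts. For a vector field $v$, put
\[
\mathcal L_v=\mathcal A-\sum_l\kappa_lv_l\partial_l .
\]
We always take $v_l=0$ if $\kappa_l=0$. Call $(m,v)$ \emph{stationary} if $m$ is a probability measure on $Z$ and $\int\mathcal L_v\phi\,dm=0$ for all $\phi\in C_c^\infty(E)$. Its \emph{energy} is $\frac12\int\sum_l\kappa_lv_l^2\,dm$.

\emph{Step 1: a barrier, and $0<\Lambda<\infty$.}
For any $q$ in \eqref{eq:omega}, the set $\Omega$ is convex. On its boundary $z\cdot\nabla\omega=-2q$, so $\nabla\omega\ne0$ there. Let $m^0$ have density proportional to $\omega^6$ on $\Omega$. Put $u_l=-3\sigma_l^2\partial_l\omega/\omega$, and define $v^0$ by $\kappa_lv_l^0=u_l-u_1$. This is possible because only $\kappa_1$ can vanish. Since $\sum_l\partial_l=0$,
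\begin{equation}\label{eq:barrier}
\mathcal L_{v^0}=\mathcal A+3\sum_l\sigma_l^2\frac{\partial_l\omega}{\omega}\,\partial_l .
\end{equation}
Integration by parts shows that $(m^0,v^0)$ is stationary, and its energy is finite.

For every $\phi$ and $v$ we have $\mathcal H\phi\le\mathcal L_v\phi+\frac12\sum_l\kappa_lv_l^2$. Taking $v=v^0$ and integrating against $m^0$ gives $\Lambda<\infty$. Taking $\phi=t|z|^2$ near $Z$, with $t>0$ small, gives $\Lambda>0$.

\emph{Step 2: a smooth pair of nearly optimal energy.}
The probability measures on $Z$ form a weakly compact convex set. The integral $\int\mathcal H\phi\,dm$ is affine and continuous in $m$, and concave in $\phi$. Under these conditions, Fan's theorem \cite{Fan} gives $\min_m\sup_\phi=\sup_\phi\min_m$. So some $m$ satisfies $\int\mathcal H\phi\,dm\le\Lambda$ for all $\phi$. Replacing $\phi$ by $t\phi$ and optimizing over real $t$ yields
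\[
\Big(\int\mathcal A\phi\,dm\Big)^2\le2\Lambda\int\sum_l\kappa_l(\partial_l\phi)^2\,dm .
\]
By the Riesz representation theorem, there is a $v$ for which $(m,v)$ is stationary with energy at most $\Lambda$.

Fix $\eta>0$. We modify this pair three times, using the facts that stationarity is linear and energy is convex in $(m,vm)$.
\begin{itemize}
\item Push $m$ forward by $z\mapsto sz$, with $s<1$ close to $1$, and replace $v$ by $v(z/s)/s$. This multiplies the energy by $s^{-2}$.
\item Convolve $m$ and $vm$ with a smooth probability kernel of small support. The energy does not increase. Both measures now have smooth densities with compact support in the interior of $Z$. Choose $q$ so large that $\Omega$ contains this support.
\item Mix with $(m^0,v^0m^0)$, giving the latter a small weight.
\end{itemize}
We obtain a stationary pair $(m,v)$ of energy at most $\Lambda+\eta$. Its density $m$ is smooth and positive on $\Omega$, and $v$ is smooth on $\Omega$. Near $\partial\Omega$, $m$ is a multiple of $\omega^6$ and $v=v^0$. In particular $|v|\le K/\omega$. By \eqref{eq:barrier}, near $\partial\Omega$,
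\[
\mathcal L_v\omega^{-4}=(10-12)\,\omega^{-6}\sum_l\sigma_l^2(\partial_l\omega)^2+O(\omega^{-5}).
\]
Hence, throughout $\Omega$,
\begin{equation}\label{eq:lyap}
\mathcal L_v\omega^{-4}\le K-c\,\omega^{-6}.
\end{equation}
We run the policy with this $\omega$ and $v$, and with $h=(1-\eta)f^*D$.

\emph{Step 3: the law of the state.}
Between arrivals $\omega(z)\ge h^{-1/2}$, and appending one request changes $\omega$ by $O(1/h)$. So for large $h$ the state stays in $\Omega$. After each arrival the longest list has length $h$, and hence no list is ever empty. The thresholds move by at most $|v|/h=O(h^{-1/2})$.

The process $z(t)$ is Markov. Let $\mathcal G$ be its generator with the resets omitted. In the Taylor expansion of $\mathcal G\phi$, the first-order term is $h^{-1}\sum_lF_l(\theta_l+v_l/h)\partial_l\phi$. Here $F_l(\theta_l+v_l/h)=f^*-(\kappa_l+o(1))v_l/h$, and the terms in $f^*$ cancel because $\sum_l\partial_l=0$. The coefficient of $\partial_l^2\phi$ is $(\sigma_l^2+o(1))/(2h^2)$. Thus, uniformly on $\{\omega\ge h^{-1/2}\}$,
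\begin{align}
h^2\mathcal G\phi=\mathcal L_v\phi&+o\big(|v||\nabla\phi|+|\nabla^2\phi|\big)\nonumber\\
&+O\big(h^{-1}\sup|\nabla^3\phi|\big),\label{eq:gen}
\end{align}
where the supremum is over points within one jump. For $\phi=\omega^{-4}$ the errors are $o(\omega^{-6})+O(h^{-1}\omega^{-7})=o(\omega^{-6})$. So \eqref{eq:lyap} also holds for $h^2\mathcal G$, with other constants.

Let $\bar m_{h,T}$ be the law of $z(t)$ averaged over $[0,T]$. Let $r_{h,T}$ be the expected number of resets in $[0,T]$ divided by $T$. The function $\omega^{-4}$ starts at its minimum $1$, and each reset lowers it by at least $h^2-1$. By Dynkin's formula,
\begin{equation}\label{eq:tight}
c\int\omega^{-6}\,d\bar m_{h,T}+h^2(h^2-1)\,r_{h,T}\le K .
\end{equation}

Let $h\to\infty$ with any $T\ge h^3$. By \eqref{eq:tight}, the measures $\bar m_{h,T}$ are tight in $\Omega$. For $\phi\in C_c^\infty(\Omega)$, Dynkin's formula gives
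\[
\Big|\int h^2\mathcal G\phi\,d\bar m_{h,T}\Big|\le2\|\phi\|_\infty h^2(T^{-1}+r_{h,T})\to0 .
\]
By \eqref{eq:gen}, every weak limit $m'$ solves the adjoint equation $\mathcal L_v^*m'=0$ in $\Omega$.

We claim that $m'=m$. The operator $\mathcal L_v$ is elliptic on $\Omega\subset E$ and has smooth coefficients, so $m'=um$ with $u\ge0$ smooth. From $\mathcal L_v^*m=\mathcal L_v^*(um)=0$ and the chain rule,
\[
\mathcal L_v^*(e^{-u}m)=\tfrac12e^{-u}m\sum_l\sigma_l^2(\partial_lu)^2 .
\]
Integrate against $\zeta(\omega/\delta)$, where $\zeta$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The function $\mathcal L_v[\zeta(\omega/\delta)]$ is $O(\delta^{-2})$, and it is supported where $m=O(\delta^6)$. So the left side tends to $0$ with $\delta$. Hence $\nabla u=0$, and the claim follows because $\Omega$ is connected.

Finally, $|v|^2\le K\omega^{-2}$ is uniformly integrable by \eqref{eq:tight}. Therefore, uniformly in $T\ge h^3$,
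\begin{equation}\label{eq:energy}
\frac12\int\sum_l\kappa_lv_l^2\,d\bar m_{h,T}\le\Lambda+\eta+o(1).
\end{equation}

\emph{Step 4: the booked time.}
In this step $x_i$ is the assignment made on arrival. Let $n(T)$ be the number of resets by time $T$. For each tight $l$, the pico time booked by $T$ equals the work assigned to pico BS $l$, plus its padding, plus $h-w_l(T)$. Average these identities with weights $\theta_l$ and use \eqref{eq:id}. The total booked time is then at most
\[
\sum_{t_i\le T}\big(b_i-a_i(\rho_i-\theta_{l_i})^++e_i\big)+h\,(n(T)+1).
\]
While cell $l$ uses threshold $\theta_l+g$, its requests accumulate $e_i$ at mean rate
\[
\int_0^g\big(F_l(\theta_l+s)-F_l(\theta_l+g)\big)\,ds=\tfrac12\kappa_lg^2+o(g^2).
\]
By \eqref{eq:tau}, \eqref{eq:tight} and \eqref{eq:energy}, the booked time in part (a) has rate at most
\begin{equation}\label{eq:booked}
\tau^*+(\Lambda+\eta+o(1))h^{-2}+O(h^{-3}).
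\end{equation}

For part (b), take $v=0$, $q=1$ and $h=(1-\eta)f^*D$ with $\eta=1/2$. As before, no list is ever empty, and now $e_i=0$. The first-order term of $\mathcal G$ vanishes, so $\mathcal G(1-\omega)\le K/h^2$. Each reset lowers $1-\omega$ by at least $1/2$. Hence resets have rate $O(h^{-2})$, and the booked time has rate at most $\tau^*+K/h$. If $d=1$, then $\omega\equiv1$, there are no resets, and the rate is $\tau^*$.

\emph{Step 5: meeting the deadlines.}
Fix a small $\delta>0$ and let $\Delta=\sqrt D$. For large $D$, all thresholds stay within $\delta$ of $\theta_l$. Let $A_l^{\pm}$ be the cumulative work $\sum a_i$ of the requests in cell $l$ with $\rho_i>\theta_l\mp\delta$. Let $M$ be the cumulative macro time under thresholds $\theta_l+\delta$ in tight cells and $0$ in slack cells. Over any interval, the work assigned to pico BS $l$ lies between the increments of $A_l^-$ and $A_l^+$, and the macro time booked is at most the increment of $M$.

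These are compound Poisson processes with bounded jumps. The mean rate of $M$ is $\tau^*-f^*+O(\delta)$. That of $A_l^\pm$ is $f^*+O(\delta)$ in a tight cell, and at most $F_l(0)$ in a slack cell. Call a frame \emph{good} if, on each of its subintervals, the increment of each process is within $\delta\Delta$ of its mean. By the exponential maximal inequality, a frame is bad with probability at most $Ke^{-c\Delta}$.

The bookings of a bad frame are cancelled. The lists ignore cancellations and drops, so Steps 3 and 4 are unaffected. A good frame has the following three properties when $\delta$ is small and $D$ is large.
\begin{itemize}
\item It contains at most one reset. Indeed, two resets are separated by work of order $h$, while the frame contains work $O(\Delta)$.
\item Its bookings fit in the next frame. Split the frame at the reset, if there is one. At the end of each piece, before any padding, some list $l$ has length $h$. So the pico time booked in that piece is at most the increment of $A_l^+$. The total booked time is at most $(\tau^*+O(\delta))\Delta<\Delta$.
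\item Its pico slots suffice for the slack cells. Some list $l$ has length $h$ at the start of the frame. So the pico time booked is at least the increment of $A_l^-$, which is at least $(f^*-O(\delta))\Delta$. This exceeds the work that arrives in any slack cell during the frame.
\end{itemize}
In the next frame, the macro bookings are carried out first and the pico slots afterwards. Thus each uncached file reaches its pico BS before it is needed.

Consider a request that arrives at time $t$, and suppose all frames meeting $[t,t+D]$ are good. If it goes to the macro BS or to a slack pico BS, it is completed by $t+2\Delta$. Otherwise, during $(t,t+D-2\Delta]$ its list receives work at least $(f^*-O(\delta))(D-4\Delta)$. This exceeds $h$ if $\delta$ is small compared with $\eta$. The list is first-in first-out and holds at most $h$. So the request is fully booked by $t+D-2\Delta$, and it is completed by $t+D$.

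A bad frame can therefore affect only the requests that arrive in an interval of length $D+\Delta$. By the Cauchy--Schwarz inequality, the drop rate is at most $KDe^{-c\Delta}$, which is at most $e^{-c\sqrt D}$ after $c$ is decreased. The time not off is at most the booked time. This proves (b). Part (a) follows from \eqref{eq:booked} by taking $\eta$ small.

\section*{Appendix D: Proofs of Lemma~\ref{lem:two} and Theorems~\ref{thm:main} and~\ref{thm:classes}}

\emph{Lemma~\ref{lem:two}.}
Let $U$ be the process in the statement. For $l=1,2$, the backlog
\[
Q_l(t)=\sum_{t_i\le t,\ l_i=l}a_ix_i-P(t)+I_l(t)
\]
lies between $0$ and the work that arrives in $(t-D,t]$. Hence $\Ex Q_l(t)\le KD$.

Consider an interval of length $T\ge1$. Let $X$ be the sum of $a_ix_i^0$ over its arrivals in cell $1$, minus the same sum for cell $2$. The term $P$ cancels in $Q_1-Q_2$. So $|X|$ is at most the increment of $U$ plus the four values of $Q_1$ and $Q_2$ at the endpoints.

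The variable $X$ is compound Poisson with bounded jumps. By the Cauchy--Schwarz inequality, its variance is at least $T(f^*/2)^2/\lambda_S$. Its fourth central moment is $O(T^2)$. H\"older's inequality gives
\[
2\Ex|X|\ge\Ex|X-\Ex X|\ge\frac{(\operatorname{Var}X)^{3/2}}{(\Ex|X-\Ex X|^4)^{1/2}}\ge c\sqrt T .
\]
So the expected increment of $U$ is at least $c\sqrt T-KD$. If $T$ is a large enough constant times $D^2$, this is at least $D$. Summing over consecutive intervals proves the lemma.

\emph{The theorems.}
Lemma~\ref{lem:upper} gives all the upper bounds. Lemmas~\ref{lem:account} and~\ref{lem:lower} give the lower bounds in Theorem~\ref{thm:main}(i) and (ii).

For the remaining lower bounds, let $\epsilon=J-\tau^*$. We may assume that $\epsilon$ is below a small constant. By Lemma~\ref{lem:account}, the rates of $I_1+I_2$, of $\sum_ie_i$ and of drops are $O(\epsilon)$. By \eqref{eq:margin},
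\begin{equation}\label{eq:dev}
\rate\sum_{l_i\in\{1,2\}}a_i|x_i-x_i^*|\le\inf_{\delta>0}\Big(K\delta+\frac\epsilon\delta\Big)=O(\sqrt\epsilon).
\end{equation}

For a clairvoyant policy, Lemma~\ref{lem:two} with $x^0=x^*$ now gives $\sqrt\epsilon\ge c/D$.

If cells $1$ and $2$ are saturated, $|\rho_i-\theta_{l_i}|$ is bounded away from $0$ in both. The left side of \eqref{eq:dev} is then $O(\epsilon)$, and Lemma~\ref{lem:two} gives $\epsilon\ge c/D$.

For a static policy, let $x^0$ be its table. Since $x_i=x_i^0$ unless $i$ is dropped, $\rate\sum_ia_i|x_i-x_i^0|=O(\epsilon)$. Together with \eqref{eq:dev}, this shows that the load of $x^0$ in cell $1$ is at least $f^*-O(\sqrt\epsilon)\ge f^*/2$. Lemma~\ref{lem:two} applies and gives $\epsilon\ge c/D$.

\section*{Appendix E: Proof of Corollary~\ref{cor}}

For identical cells, substitute $\phi=-(\sigma^2/\kappa)\ln\psi$ near $Z$, with $\psi$ smooth and positive. The squared gradients cancel, and
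\[
\mathcal H\phi=\frac{\sigma^4}{2\kappa}\cdot\frac{-\sum_l\partial_l^2\psi}{\psi}.
\]
By Barta's inequality \cite{Barta}, the minimum of the last ratio over $Z$ is at most $\mu_L$ for every such $\psi$. The first eigenfunction of $(1+\eta)Z$ makes the ratio equal to $\mu_L/(1+\eta)^2$. Letting $\eta\to0$ gives $\Lambda=\sigma^4\mu_L/(2\kappa)$.

For $d=2$, write $\phi$ as a function of $z_1-z_2\in[-1,1]$. Then
\[
2\mathcal H\phi=(\sigma_1^2+\sigma_2^2)\phi''-(\kappa_1+\kappa_2)(\phi')^2 .
\]
The same substitution applies, and the eigenvalue of $[-1,1]$ is $\pi^2/4$.

For the upper bound on $\mu_L$, take $\sigma=\kappa=1$ and let $m(y)=\prod_l2\sin^2(\pi y_l)$ on $[0,1]^L$. Integrating by parts and completing the square gives
\[
\min_Z\mathcal H\phi\le\int m\,\mathcal H\phi\le\frac18\sum_l\int\frac{(\partial_lm)^2}{m}=\frac{\pi^2L}2 .
\]
Hence $\mu_L\le\pi^2L$.

For the lower bound, let $\psi$ be the first eigenfunction of $Z$, extended by zero. Let $g(s)=\sin(\pi s/\eta)$ on $[0,\eta]$ and $g=0$ elsewhere. The function $\Psi(y)=\psi(y)\,g(\min_ly_l)$ on $\mathbb R^L$ is supported in $[0,1+\eta]^L$. Along each line parallel to $\one$, the function $\psi$, its gradient and the minimizing index are constant. So the cross term in $\int|\nabla\Psi|^2$ contains the factor $\int gg'=0$. The Rayleigh quotient of $\Psi$ is therefore $\mu_L+\pi^2/\eta^2$. It is at least $\pi^2L/(1+\eta)^2$, the first eigenvalue of the cube. Taking $1/\eta=L^{1/3}-1$ gives $\mu_L\ge\pi^2(L^{1/3}-1)^3$.

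\end{document}
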